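# Sharp Bayesian Regret of Thompson Sampling in Countable-State Markov Decision Processes without Geometric Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queueing control leads to Markov decision processes (MDPs) on $\mathbb Z_+^d$ with a finite action set $\mathcal A$ and costs of polynomial degree $r$. Adler and Subramanian proved that a Thompson sampling algorithm has Bayesian regret $\tilde O(\sqrt{|\mathcal A|T})$ in such models, assuming uniform geometric ergodicity and bounded upward jumps. We replace their stability and jump conditions by one polynomial tail bound, of order $q$, on excursions from the origin. For $q>2d+2r+2$, resampling at each return to the origin gives regret $O(\sqrt{|\mathcal A|T})$ uniformly over priors, with no logarithmic factor, and $o(\sqrt T)$ for each fixed prior. Neither rate can be improved. We also determine the effect of heavier tails. If each transition has boundedly many outcomes, the minimax regret exponent is $\max\{\frac12,\frac{d+r+1}{d+q}\}$. For general transitions $d$ is replaced by $2d$, and this is sharp among learners that stay in the benchmark policy class. One algorithm attains all these rates without tuning.

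## 1 Introduction

A controller that learns on an infinite state space sees only a finite part of it, while the largest costs lie in the states it visits least. Stability limits the influence of those states. We ask how much stability is needed for $\sqrt T$ regret, and what the regret is when less is available.

Our starting point is the main theorem of Adler and Subramanian [1]. They assume that the state rises by at most $h$ per step, and that the optimal policy of each model satisfies both a geometric and a polynomial drift condition in every other model. Their bound is stated as $\tilde O(dh^d\sqrt{|\mathcal A|T})$. Written out, it has order
$$h^{d+2r+r_*^p}\sqrt{|\mathcal A|T}\,\log^{d+r+r_*^p+2}T,$$
where $r_*^p$ is the degree of a Lyapunov function. Their proof controls the largest state visited up to time $T$. That quantity is logarithmic in $T$ under geometric tails, but can be polynomial otherwise. We instead treat each scale of excursion separately and weight it by its probability.

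**Contributions:**

1. Under the assumptions of [1], we prove regret $O(h^{d+r}\sqrt{|\mathcal A|T})$ for a simpler form of Thompson sampling (Corollary 1). The same bound holds without geometric ergodicity, bounded jumps, finite supports or irreducibility (Theorem 1).
2. For every fixed prior the regret is $o(\sqrt T)$ (Theorem 2). No gap, smoothness or identifiability condition is needed.
3. We find the tail order at which $\sqrt T$ regret becomes impossible, and the regret exponent below it. The upper bounds are in Theorem 1, and Theorem 3 gives lower bounds in the two settings described in the abstract.

**Related Work:** Bayesian regret analysis of posterior sampling in finite MDPs goes back to [21, 22]. Goo and Hong [12] obtain the minimax leading term, up to logarithms, for finite-horizon tabular MDPs under arbitrary priors. Flynn et al. [10] treat unbounded continuous states under Gaussian process priors. The algorithm we analyze is that of Gopalan and Mannor [13], who proved gap-dependent bounds for finite MDPs. For finite-armed bandits, Bubeck and Liu [7] removed the logarithm from the regret of Thompson sampling, and $o(\sqrt T)$ regret for a fixed prior can be deduced from [23].

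For queues and countable state spaces, [24] studies stability, [19] learns inside a finite region with a known stabilizing policy outside it, and [3] exploits birth-and-death structure in finite queues. Lu and Chen [20] use dyadic shells to find minimax sample complexities, which also change regime with an effective dimension. They assume a simulator, bounded rewards and geometric drift. To our knowledge, [1] is the best previous regret bound in the present setting.

Several of our tools adapt known ideas. Lemma 2 extends the Hellinger chain rule of Jayram [15] (see also [11, Lemma D.2]) to exponents below two. The confidence widths in Lemma 3 follow [4, 7]. The drift argument follows [9, 14], and the passage to worst-case regret follows [17]. The lower bounds use the bandit argument of [5], a tree construction similar to that of [16], and moment matching as in [8, 18].

## 2 Problem formulation

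Let $(\mathcal X,\mathcal A,c,P_\theta)$, $\theta\in\Theta$, be MDPs with $\mathcal X=\mathbb Z_+^d$, finite $\mathcal A$ and known cost $c$. The space $\Theta$ is standard Borel. We write $\|x\|$ for the $\ell_1$ norm and start the system at $X(1)=0$.

The benchmark class $\Pi$ is the set of all policies or any subset of it. Put
$$J(\theta)=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\mathbb E_\theta^\pi\sum_{t=1}^Tc(X(t),A(t)).$$
As in [1], an oracle supplies a deterministic stationary policy $\pi_\theta\in\Pi$ attaining $J(\theta)$. Both $P_\theta$ and $\pi_\theta$ are measurable in $\theta$. The true parameter $\theta^*$ has a known prior $\nu$, and the Bayesian regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big[c(X(t),A(t))-J(\theta^*)\big].$$
We write $R(T;\theta)$ for the regret when $\theta^*=\theta$.

**Assumption 1.** For some $K>0$ and $r\ge0$, $\;0\le c(x,a)\le K\max(1,\|x\|)^r$.

A *cycle* is a path $x_0=0,x_1,\dots,x_\tau=0$ ending at its first return to $0$. Fix an integer $h\ge1$ and define the *size* of the cycle by
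$$L=\max\Big\{\tau,\ h^{-1}\max_t\|x_t\|\Big\},$$
with $L=\infty$ if there is no return. A model is *skip-free* if the norm never rises by more than $h$ in one step. In that case $L=\tau$. Let $\mathbb P_{\theta,\theta'}$ be the law of a cycle in model $\theta$ under policy $\pi_{\theta'}$.

**Assumption 2.** For some $q>r+1$ and $M\ge1$, $\;\mathbb P_{\theta,\theta'}(L>y)\le My^{-q}$ for all $\theta,\theta'\in\Theta$ and $y>0$.

The condition $q>r+1$ makes the mean cost of a cycle finite. The next proposition, proved in Appendix A, shows that our setting contains that of [1].

**Proposition 1.** *The assumptions of [1] imply Assumptions 1 and 2 for every $q>r+1$, with $M$ depending only on $q$, $d$ and the constants and finite sets in their drift conditions. If their geometric ergodicity condition is deleted, the implication still holds for each $q>r+1$ such that their polynomial drift exponents are at least $1-1/q$.*

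The rates depend on the number of possible outcomes of a transition. We define $D$ and $\Lambda$ in two cases.

***Case 1: arbitrary transitions.*** Set $D=2d$ and $\Lambda=|\mathcal A|h^{2d}$.

***Case 2: bounded branching.*** Each $P_\theta(\cdot|x,a)$ has at most $\Gamma$ atoms, whose locations may depend on $\theta$. Set $D=d$ and $\Lambda=|\mathcal A|h^d(\Gamma+\log h)$. Uniformized queueing networks with single arrivals and departures are of this kind.

In either case, let
$$q_c=D+2r+2,\qquad \beta=\max\Big\{\frac12,\ \frac{D+r+1}{D+q}\Big\}.$$
Thus $\beta=1/2$ exactly when $q\ge q_c$. Throughout, $C$ and $c_0$ are positive constants that depend only on $d,r,q,M$ and may change between lines.

## 3 Thompson sampling with regenerative episodes

**Algorithm 1** (Gopalan and Mannor [13]). Set $t_1=1$. For $k=1,2,\dots$:

1. Draw $\theta_k$ from the posterior given all transitions observed so far.
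2. Follow $\pi_{\theta_k}$ until the next return to $0$, at time $t_{k+1}=t_k+\tau_k$.

Unlike the algorithm of [1], it needs no visit counts, doubling rule or settling period. It does not use $T,q,M,h$ or $\Gamma$.

Let $\mathcal H_k$ be generated by the trajectory up to $X(t_k)$ and by $\theta_1,\dots,\theta_{k-1}$. We use the standard property [21] that
$$\text{given }\mathcal H_k,\ \ \theta^*\text{ and }\theta_k\text{ are independent and identically distributed.}\tag{1}$$
In the analysis the algorithm runs forever, so its first $T$ cycles are well defined.

## 4 Regret analysis of Algorithm 1

We first express the regret through the distance between the true and sampled laws of a cycle. We then bound that distance one scale at a time. The results of Sections 4.1 and 4.2 are proved in Appendix B.

### 4.1 Comparing the true and sampled cycles

Let $J(\theta,\theta')$ be the average cost of $\pi_{\theta'}$ in model $\theta$. For $j\ge0$, let $E_j$ be the set of cycles with $2^{j-1}<L\le2^j$, and put
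$$\Delta_{k,j}=\sum_{\omega\in E_j}\big|\mathbb P_{\theta^*,\theta_k}(\omega)-\mathbb P_{\theta_k,\theta_k}(\omega)\big|.$$

**Lemma 1.** *Algorithm 1 satisfies*
$$-CKh^rT^{(r+1)/q}\le R(T)\le C\sum_{k=1}^T\mathbb E\big[J(\theta^*,\theta_k)-J(\theta_k,\theta_k)\big]+CKh^rT^{1/q},$$
$$|J(\theta^*,\theta_k)-J(\theta_k,\theta_k)|\le CKh^r\sum_{j\ge0}2^{j(r+1)}\Delta_{k,j}.$$

Write $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ for the squared Hellinger distance. The next lemma compares two path laws on a rare event.

**Lemma 2.** *Let $P,Q$ be laws of sequences of length $n$ over a finite alphabet, generated by conditional laws $P_t,Q_t$ of symbol $t+1$ given the first $t$ symbols. Let $H_t=H(P_t,Q_t)$. For every event $E$ and $u\in[1,2]$,*
$$\Big(\sum_{\omega\in E}|P(\omega)-Q(\omega)|\Big)^u\le12\,\big(P(E)+Q(E)\big)^{u-1}\,\mathbb E_P\Big[1\wedge\sum_{t=0}^{n-1}H_t^u\Big].$$

At $u=1$ this bound ignores the rarity of $E$. At $u=2$ the estimation errors form a harmonic series and produce a factor $\log T$. We will let $u$ approach $2$ as the scale grows, independently of $T$.

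Let $B_j=\{x:\|x\|\le h2^j\}$ and $S_j=|B_j|$. Let $\bar P_\theta$ be $P_\theta$ with all destinations outside $B_j$ merged into one symbol. Its rows have at most $\Gamma_j$ atoms, where $\Gamma_j=S_j+1$ in Case 1 and $\Gamma_j=\Gamma$ in Case 2. Since $S_j\le(h2^{j+1})^d$,
$$\Lambda_j:=|\mathcal A|S_j(\Gamma_j+\log S_j)\le C\Lambda(j+1)2^{Dj}.\tag{2}$$
For $x\in B_j$, let $\delta_{k,j}(x)$ be the Hellinger distance between the rows of $\bar P_{\theta^*}$ and $\bar P_{\theta_k}$ at $(x,\pi_{\theta_k}(x))$. Set $\delta_{k,j}=0$ outside $B_j$.

**Lemma 3.** *For $1\le u<2$,*
$$\frac1T\sum_{k=1}^T\mathbb E\Big[1\wedge\sum_{t=t_k}^{t_{k+1}-1}\delta_{k,j}(X(t))^u\Big]\le\frac C{(2-u)^2}\Big(\frac{\Lambda_j}T\Big)^{u/2}.$$

**Lemma 4.** *For $1\le u<2$,*
$$\Big(\frac1T\sum_{k=1}^T\mathbb E\Delta_{k,j}^u\Big)^{1/u}\le C(2-u)^{-2/u}\,2^{-jq(1-1/u)}\sqrt{\Lambda_j/T}.\tag{3}$$
*Moreover,*
$$\sum_{k=1}^T\mathbb E\Delta_{k,j}\le C\min\Big\{T2^{-jq},\ (j+1)^{3/2}\sqrt{\Lambda T\,2^{j(D-q)}}\Big\}.\tag{4}$$

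### 4.2 Regret bounds

Summing over scales gives the main bound.

**Theorem 1.** *Under Assumptions 1 and 2, for every prior and every $T\ge2$, Algorithm 1 satisfies*
$$R(T)\le CKh^r\times\begin{cases}\sqrt{\Lambda T},&q>q_c,\\ \sqrt{\Lambda T}\,\log^{5/2}T,&q=q_c,\\ \Lambda^{1-\beta}T^\beta\log^{3/2}T,&r+1<q<q_c.\end{cases}$$

When $q>q_c$, the large scales contribute an arbitrarily small multiple of $\sqrt T$. The remaining scales see only finitely many distinct policies, which allows a further gain.

**Theorem 2.** *Under Assumptions 1 and 2 with $q>q_c$, Algorithm 1 has $R(T)=o(\sqrt T)$ for every fixed prior.*

Taking $q=2d+2r+3$ in Proposition 1 and using Case 1 gives the direct comparison with [1].

**Corollary 1.** *Under the assumptions of [1], with either the optimal or the best-in-class benchmark, Algorithm 1 satisfies $R(T)\le CKh^{d+r}\sqrt{|\mathcal A|T}$ and $R(T)=o(\sqrt T)$.*

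Uniformity over priors also yields a frequentist guarantee, although not a constructive one.

**Corollary 2.** *Under Assumptions 1 and 2, for each $T\ge2$ there is a randomized learning policy for which $\sup_{\theta}R(T;\theta)$ obeys the bound of Theorem 1.*

**Remark 1** (approximate oracles). Suppose that cycle $k$ uses a deterministic stationary policy $\pi_{k,\theta_k}\in\Pi$ whose average cost in model $\theta_k$ is at most $J(\theta_k)+\epsilon_k$, and that Assumption 2 covers these policies. Optimality is used only in Lemma 1, so Theorem 1 holds with the extra term $C\sum_{k\le T}\epsilon_k$. Accuracy $\epsilon_k=O(k^{-1/2})$ therefore suffices.

### 4.3 Lower bounds

**Theorem 3.** *Let $h\ge2$, $|\mathcal A|\ge2$ and $q>r+1$. In each part below, the family of models is skip-free and satisfies Assumptions 1 and 2 with $K=M=1$. In (a) and (b), assume $T\ge C|\mathcal A|h^D(\log_2h)^{D+q}$.*

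*(a) Let $D=d$. There are a family with $\Gamma=2$ and a prior such that, with $\Pi$ the set of all policies, every learning policy has*
$$R(T)\ge c_0(\log_2h)^{-q/2}\,h^r(|\mathcal A|h^d)^{1-\beta}T^\beta.$$

*(b) Let $D=2d$. There are a family, a prior and a class $\Pi$ of stationary policies such that every learner that follows one member of $\Pi$ during each cycle has*
$$R(T)\ge c_0(\log_2h)^{-q/2}(\log T)^{-3/2}\,h^r(|\mathcal A|h^{2d})^{1-\beta}T^\beta.$$

*(c) Let $D=d$, and let $a_T\to0$ be a positive sequence. There are a single family and prior of the kind in (a) for which every learning policy has $R(T)\ge a_TT^\beta$ for infinitely many $T$.*

The proof is in Appendix C. Part (a) shows that the order $\sqrt{|\mathcal A|T}$ is exact for $q>q_c$. In Case 2 it matches Theorem 1 in $T$, $|\mathcal A|$ and $h$, up to logarithms, for every $q$. Part (b) does the same in Case 1 for a class of learners that includes Algorithm 1 and the algorithm of [1]. Part (c) shows that no rate can be attached to the $o(\cdot)$ in Theorem 2.

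## 5 Application to queueing models

The two queueing models of [1] are shown there to satisfy that paper's assumptions, so Corollary 1 applies to them. We give a model that lies outside those assumptions.

One server attends $d$ queues. In each slot it selects a nonempty queue $a$, if there is one, and completes a job with unknown probability $\mu_a\ge\mu_{\min}>0$. A batch $\xi\in\mathbb Z_+^d$ then arrives. Its law is unknown and may depend arbitrarily on the state and action, subject to
$$\sum_i\mathbb E\xi_i/\mu_i\le1-\delta,\qquad\mathbb E\|\xi\|^q\le m_q,$$
for fixed $\delta>0$, $q>2$ and $m_q<\infty$. The holding cost is linear. The class $\Pi$ is any class of non-idling stationary policies for which the oracle exists.

**Proposition 2.** *This family satisfies Assumptions 1 and 2 with $r=h=1$.*

The proof is in Appendix A. The regret is therefore $o(\sqrt T)$ if $q>2d+4$, and $\tilde O(T^{(2d+2)/(2d+q)})$ otherwise. Poisson batches already violate the skip-free condition of [1]. Batches with polynomial tails also rule out geometric ergodicity, because at most one job leaves per slot.

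## 6 Conclusions and future work

A polynomial tail bound on cycles is enough for Thompson sampling to reach the optimal order $\sqrt{|\mathcal A|T}$, and for heavier tails the exponent is set by the tail order, the dimension and the degree of the cost. Three questions remain. In Case 1, the minimax exponent for unrestricted learners lies between the values of $\beta$ for $D=d$ and $D=2d$, and we do not determine it. We have not optimized the dependence of $C$ on $d$ and $M$. Finally, like [1], we require each oracle policy to be stable in every model.

## Appendix A. Proofs related to the problem formulation

**Lemma 5.** *Let $q\ge1$ and $\kappa,\alpha>0$. Suppose that a Markov chain with kernel $P$, a function $V\ge1$ and a set $F$ satisfy*
$$PV\le V-\kappa V^{1-1/q}+b\mathbb 1_F,\qquad \mathbb P_x(\tau\le m)\ge\alpha\quad(x\in F\setminus\{0\}),$$
*where $\tau=\min\{t\ge1:X_t=0\}$. Then, for some $C'=C'(q,\kappa,b,m,\alpha)$ and all $x$ and $y>0$,*
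$$\mathbb E_x\tau^q\le C'V(x),\qquad\mathbb P_x\Big(\max_{t\le\tau}V(X_t)>y\Big)\le C'V(x)/y.$$

*Proof.* Let $U$ count the visits to $F$ before $\tau$. The strong Markov property gives $\mathbb P_x(U>1+im)\le(1-\alpha)^i$, so $\|U\|_q$ is bounded uniformly in $x$.

The function $\phi(v,s)=(v^{1/q}+s)^q$ is increasing and concave in $v$, with derivative $(1+sv^{-1/q})^{q-1}$. It is convex in $s$. Put $\gamma=\kappa/q$, $s=\gamma(t+1)$ and $v=V(X_t)$. Then
$$\begin{aligned}\mathbb E[\phi(V(X_{t+1}),s)\mid X_t]&\le\phi(v,s)-\kappa(v^{1/q}+s)^{q-1}+b(1+s)^{q-1}\mathbb 1_F(X_t)\\&\le\phi(v,\gamma t)+b(1+s)^{q-1}\mathbb 1_F(X_t).\end{aligned}$$
Sum over $t<\tau\wedge N$ and apply Hölder's inequality. With $w=\|\tau\wedge N\|_q$, this gives
$$\gamma^qw^q\le V(x)+b(1+\gamma)^{q-1}w^{q-1}\|U\|_q.$$
Hence $w^q\le C'V(x)$, and we let $N\to\infty$. For the second claim, stop the drift inequality at $\tau$ or when $V$ first exceeds $y$. This bounds the probability by $(V(x)+b\,\mathbb E_xU)/y$. ∎

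**Proof of Proposition 1.** The cost condition of [1] implies Assumption 1, and the skip-free condition gives $L=\tau$.

Assumption 4 of [1] provides a drift inequality $PV^p\le V^p-\beta_*^p(V^p)^{\alpha^p}+b_*^p\mathbb 1_{C^p_*}$. The functions $V^p$ are polynomials of bounded degree and coefficients, so they are uniformly bounded on finite sets. The same assumption gives $\sum_{n\ge0}2^{-n-2}P^n(x,0)\ge K_*>0$ on $C_*^p$. For $x\ne0$, this sum is at most $\frac12\mathbb P_x(\tau\le m)+2^{-m-2}$. Hence $\mathbb P_x(\tau\le m)\ge K_*$ once $2^{-m-1}\le K_*$. If $\alpha^p\ge1-1/q$, Lemma 5 and Markov's inequality prove the second claim.

Lemma 5 with $q=1$ applies for every $\alpha^p$. It bounds $\mathbb E_x\tau$ uniformly on the finite set $C_*^g$ of Assumption 3 of [1], so $\mathbb P_x(\tau\le m')\ge1/2$ there for a uniform $m'$. That assumption gives $PV^g\le V^g-(1-\gamma_*^g)V^g+b_*^g\mathbb 1_{C_*^g}$ and $V^g(0)\le b_*^g$. Since $V^g\ge(V^g)^{1-1/q}$, Lemma 5 now applies for every $q$. ∎

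**Proof of Proposition 2.** Let $W(x)=1+\sum_ix_i/\mu_i\ge\|x\|$. Under a non-idling policy, the increments of $W$ have bounded $q$th moments, and they have mean at most $-\delta$ away from $0$. For $V=W^q$, Taylor's formula gives
$$PV\le V-q\delta W^{q-1}+C''W^{q-2}\qquad(x\ne0),$$
with a uniform constant $C''$. So the drift condition of Lemma 5 holds with $\kappa=q\delta/2$ and $F=\{W\le w_0\}$, for uniform $w_0$ and $b$. The drift of $W$ also gives $\mathbb E_x\tau\le w_0/\delta$ on $F\setminus\{0\}$, and Markov's inequality supplies the other hypothesis. The two conclusions of Lemma 5 give Assumption 2. Assumption 1 is immediate. ∎

## Appendix B. Proofs of the regret bounds

Rescale the cost so that $Kh^r=1$. The total cost $G$ of a cycle then satisfies $G\le L^{r+1}$.

### B.1 Proof of Lemma 1

Let $\Psi(\theta,\theta')=\mathbb E_{\theta,\theta'}[(G,\tau)]$. By Assumption 2, it lies in a fixed rectangle $\mathcal Q=[0,C]\times[1/2,C]$. The renewal-reward theorem gives $J(\theta,\theta')=f(\Psi(\theta,\theta'))$, where $f(g,t)=g/t$. Both $f$ and $\nabla f$ are bounded and Lipschitz on $\mathcal Q$. On $E_j$ we have $G,\tau\le2^{j(r+1)}$, which proves the second display.

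Let $G_k$ be the cost of cycle $k$, and put
$$\Sigma=\sum_{k=1}^T\mathbb E\big[\mathbb 1\{t_k\le T\}(G_k-J(\theta^*)\tau_k)\big].$$
Completing the cycle in progress at time $T$ gives
$$\Sigma-\mathbb E\max_{k\le T}G_k\le R(T)\le\Sigma+C\,\mathbb E\max_{k\le T}\tau_k.$$
The largest size among $T$ cycles exceeds $y$ with probability at most $TMy^{-q}$. So the two maxima have means at most $CT^{(r+1)/q}$ and $CT^{1/q}$.

Given $(\theta^*,\theta_k,\mathcal H_k)$, the mean of $G_k-J(\theta^*)\tau_k$ is
$$\mathbb E_{\theta^*,\theta_k}[\tau]\,\big(J(\theta^*,\theta_k)-J(\theta^*)\big).$$
This is nonnegative because $\pi_{\theta_k}\in\Pi$. Therefore $0\le\Sigma\le C\sum_{k\le T}\mathbb E[J(\theta^*,\theta_k)-J(\theta^*)]$. Finally, $\mathbb EJ(\theta^*)=\mathbb EJ(\theta_k,\theta_k)$ by (1). ∎

### B.2 Proof of Lemma 2

Let $\mu=(P+Q)/2$, and define
$$w_t=\frac{P(y_{1:t})}{P(y_{1:t})+Q(y_{1:t})},\qquad Z_t=2w_t-1.$$
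Under $\mu$, $Z$ is a martingale in $[-1,1]$ with $Z_0=0$. If $U\ge0$ is determined at a stopping time $\sigma$, then $\mathbb E_\mu[w_\sigma U]=\frac12\mathbb E_PU$.

Fix the first $t$ symbols and write $w=w_t$. The next symbol has law $m=wP_t+(1-w)Q_t$, and
$$\zeta:=Z_{t+1}-Z_t=2w(1-w)(P_t-Q_t)/m.$$
By Cauchy–Schwarz, $\|P_t-Q_t\|_1\le2H_t$ and $w(1-w)(\sqrt{P_t}+\sqrt{Q_t})^2\le m$. The conditional moments therefore satisfy $\mathbb E|\zeta|\le4wH_t$ and $\mathbb E\zeta^2\le4wH_t^2$. Hölder's inequality gives
$$\mathbb E|\zeta|^u\le(\mathbb E|\zeta|)^{2-u}(\mathbb E\zeta^2)^{u-1}\le4wH_t^u.$$

Let $Y=1\wedge\sum_{t<n}H_t^u$. Let $\sigma$ be the first $t<n$ with $\sum_{i\le t}H_i^u>1$, or $n$ if there is none. Both $\sum_{t<\sigma}H_t^u$ and $\mathbb 1\{\sigma<n\}$ are at most $Y$.

The von Bahr–Esseen inequality [6] states that $\mathbb E|\sum_t\zeta_t|^u\le2\sum_t\mathbb E|\zeta_t|^u$ for martingale differences and $1\le u\le2$. Thus
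$$\mathbb E_\mu|Z_\sigma|^u\le8\,\mathbb E_\mu\sum_{t<\sigma}w_tH_t^u\le4\,\mathbb E_PY.$$
On $\{\sigma<n\}$ we have
$$|Z_n|^u\le1=Z_\sigma^2+4w_\sigma(1-w_\sigma)\le|Z_\sigma|^u+4w_\sigma.$$
Hence $\mathbb E_\mu|Z_n|^u\le4\mathbb E_PY+2P(\sigma<n)\le6\mathbb E_PY$. Since $\sum_E|P-Q|=2\mathbb E_\mu[|Z_n|\mathbb 1_E]$, Hölder's inequality completes the proof. ∎

### B.3 Proof of Lemma 3

Put $\epsilon^2=\Lambda_j/T$. We may assume $\epsilon<1$, since otherwise the claim is trivial. Let
$$g=\Gamma_j+\log S_j,\qquad l_0=\lceil\log_2(g/\epsilon^2)\rceil,\qquad b_l=2^{-l}(2g+4|l-l_0|)\quad(l\ge0).$$
Then $b_l\le4\epsilon^2$ for $l\ge l_0$.

*Concentration.* Given $\theta^*$, attach to each state-action pair $z$ an independent i.i.d. sequence of next states, read in order at successive visits. For $z\in B_j\times\mathcal A$, let $\hat P_{z,l}$ be the empirical law of the first $2^l$ entries, with destinations outside $B_j$ merged. Define
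$$o_{z,l}(\theta)=\big(H^2(\hat P_{z,l},\bar P_\theta(\cdot|z))-b_l\big)_+,\qquad o_{z,l}=o_{z,l}(\theta^*).$$
By [2, Theorem I.3], the empirical law $\hat p$ of $n$ samples from a law $p$ with $s$ atoms satisfies $\mathbb E\exp(\frac n2\mathrm{KL}(\hat p\|p))\le2^{s-1}$. Since $H^2\le\mathrm{KL}$, for $y\ge0$ we get
$$\mathbb P(o_{z,l}>y\mid\theta^*)\le S_j^{-1}e^{-2|l-l_0|}e^{-2^{l-1}y}.\tag{5}$$

Say that $z$ has *level* $l_k(z)=l$ if its number of visits before $t_k$ lies in $[2^l,2^{l+1})$. Unvisited pairs have level $-1$. Let $O_k(\theta)$ be the maximum of $o_{z,l_k(z)}(\theta)$ over the visited pairs $z=(x,\pi_\theta(x))$ with $x\in B_j$, or $0$ if there are none.

The quantity $O_k(\theta)$ is a function of $\theta$ and $\mathcal H_k$. Given $\theta^*$, only $S_j$ fixed pairs can enter $O_k(\theta^*)$. So (1) and (5) give
$$\mathbb EO_k(\theta_k)=\mathbb EO_k(\theta^*)\le\sum_{l\ge0}2^{1-l}e^{-2|l-l_0|}\le3\cdot2^{-l_0}\le3\epsilon^2.\tag{6}$$

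*One cycle.* If $z=(x,\pi_{\theta_k}(x))$ has level $l\ge0$, the triangle inequality gives
$$\delta_{k,j}(x)\le2\sqrt{b_l}+\sqrt{o_{z,l}}+\sqrt{O_k(\theta_k)}.$$
Put $\chi_{z,l}=b_l^{u/2}\mathbb 1\{l<l_0\}+o_{z,l}^{u/2}$ for $l\ge0$, and $\chi_{z,-1}=1$. If cycle $k$ visits $z$ exactly $v_k(z)$ times, then
$$1\wedge\sum_{t=t_k}^{t_{k+1}-1}\delta_{k,j}(X(t))^u\le C\tau_k\big(\epsilon^u+O_k(\theta_k)^{u/2}\big)+C\sum_{z\in B_j\times\mathcal A}1\wedge\big(v_k(z)\chi_{z,l_k(z)}\big).\tag{7}$$
We have $\mathbb E[\tau_k\mid\theta^*,\theta_k,\mathcal H_k]\le C$. By (6) and Jensen's inequality, the first term on the right has mean at most $C\epsilon^u$.

*Summing over cycles.* Fix $z$. At most one cycle visits it starting from level $-1$. Among the cycles $k\le T$ that start with $z$ at level $l\ge0$, all but the last together visit $z$ fewer than $2^l$ times. Hence
$$\sum_{k\le T}1\wedge\big(v_k(z)\chi_{z,l_k(z)}\big)\le1+\sum_{l\ge0}\big(2^l\chi_{z,l}+\mathbb 1\{\chi_{z,l}>0\}\big).$$
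Let $\eta=1-u/2\in(0,1/2]$. The definition of $b_l$, (5) and Jensen's inequality give
$$\sum_{l<l_0}2^lb_l^{u/2}\le g^{1-\eta}2^{l_0\eta}\sum_{i\ge1}6i\,2^{-i\eta}\le C\eta^{-2}g^{1-\eta}2^{l_0\eta},$$
$$\sum_{l\ge0}2^l\,\mathbb Eo_{z,l}^{u/2}\le2\sum_{l\ge0}2^{l\eta}e^{-|l-l_0|}\le C2^{l_0\eta},$$
$$\sum_{l\ge0}\mathbb P(\chi_{z,l}>0)\le l_0+2\le C\eta^{-1}2^{l_0\eta}.$$
Since $2^{l_0}\le2g/\epsilon^2$, each pair contributes at most $C\eta^{-2}g\epsilon^{u-2}$ in expectation. The $|\mathcal A|S_j$ pairs contribute at most $C\eta^{-2}\Lambda_j\epsilon^{u-2}=C\eta^{-2}T\epsilon^u$. Summing (7) over $k$ proves the lemma. ∎

### B.4 Proof of Lemma 4

Condition on $(\theta^*,\theta_k,\mathcal H_k)$. Run $\pi_{\theta_k}$ from $0$ for $2^j$ steps. Freeze the path when it returns to $0$, and send it to an absorbing symbol if it leaves $B_j$. Let $P$ and $Q$ be its laws in models $\theta^*$ and $\theta_k$.

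Each cycle in $E_j$ corresponds to one such path, with the same probabilities. The one-step Hellinger distances equal $\delta_{k,j}$ until the path is frozen or absorbed, and vanish afterwards. Also $P(E_j)+Q(E_j)\le2M2^{-(j-1)q}$. Lemmas 2 and 3 now give (3).

The same tail bound gives the first entry in (4). For the second, take $u=2(j+1)/(j+2)$. Then
$$(2-u)^{-2/u}\le(j+2)^{1+1/(j+1)}\le2(j+2),\qquad2^{-jq(1-1/u)}\le2^{q/2}2^{-jq/2}.$$
Apply Jensen's inequality, (3) and (2). ∎

### B.5 Proof of Theorem 1

By Lemma 1 and (4),
$$R(T)\le CT^{1/q}+C\sum_{j\ge0}\min\Big\{T2^{-j(q-r-1)},\ (j+1)^{3/2}\sqrt{\Lambda T}\,2^{j(q_c-q)/2}\Big\}.$$
The first term is within the claimed bounds, since $1/q\le\beta$ and $\Lambda\ge1$. If $q>q_c$, the second entries of the minimum sum to at most $C\sqrt{\Lambda T}$.

Otherwise, let $j_*$ be the least $j\ge0$ with $2^{j(D+q)}\ge T/\Lambda$, so that $j_*\le C\log T$. Over $j\ge j_*$, the first entries sum to at most $C\Lambda^{1-\beta}T^\beta$. Over $j<j_*$, the second entries sum to at most $Cj_*^{5/2}\sqrt{\Lambda T}$ if $q=q_c$, and to at most $Cj_*^{3/2}\Lambda^{1-\beta}T^\beta$ if $q<q_c$. ∎

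### B.6 Proof of Theorem 2

Since $q>2r+2$, Lemma 1 reduces the claim to
$$\sum_{k\le T}\mathbb E[J(\theta^*,\theta_k)-J(\theta_k,\theta_k)]=o(\sqrt T).$$

*Truncation.* Fix $m$ with $M2^{-mq}\le1/2$. Let $\Psi_m=\mathbb E_{\theta,\theta'}[(G,\tau)\mathbb 1\{L\le2^m\}]\in\mathcal Q$ and $J_m=f(\Psi_m)$. The remainder $\Xi=\Psi-\Psi_m$ has norm at most $C2^{-m(q-r-1)}$, and
$$J-J_m=\int_0^1\nabla f(\Psi_m+t\Xi)\cdot\Xi\,dt.$$
The values of $J-J_m$ at $(\theta^*,\theta_k)$ and $(\theta_k,\theta_k)$ therefore differ by at most
$$C\sum_{j>m}2^{j(r+1)}\Delta_{k,j}+C2^{-m(q-r-1)}\sum_{j\ge0}2^{j(r+1)}\Delta_{k,j}.$$
By (4), the expected sum of these bounds over $k\le T$ is at most $\varepsilon_m\sqrt T$, where $\varepsilon_m\to0$ does not depend on $T$. It remains to prove the claim for $J_m$, with $m$ fixed.

*The limiting posterior.* The value $J_m(\theta,\theta')$ depends on $\theta'$ only through the restriction $s$ of $\pi_{\theta'}$ to $B_m$, so we write $J_m(\theta,s)$. There are finitely many such restrictions. Let $s^*$ and $s_k$ be those of $\pi_{\theta^*}$ and $\pi_{\theta_k}$. By martingale convergence,
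$$p_k(s):=\mathbb P(s^*=s\mid\mathcal H_k)\to p_\infty(s):=\mathbb P(s^*=s\mid\mathcal H_\infty)$$
almost surely and in mean. Let $L_k$ be the size of cycle $k$. The strong law for bounded martingale differences gives, almost surely,
$$\frac1n\sum_{k\le n}\mathbb 1\{s_k=s,\ L_k\le2^m\}(G_k,\tau_k)\to p_\infty(s)\Psi_m(\theta^*,s).$$
So $J_m(\theta^*,s)\mathbb 1\{p_\infty(s)>0\}$ is almost surely $\mathcal H_\infty$-measurable. Also $s^*\ne s$ almost surely on $\{p_\infty(s)=0\}$.

Put $\bar J_k(s)=\mathbb E[J_m(\theta^*,s)\mid\mathcal H_k]$ and $e_k(s)=J_m(\theta^*,s)-\bar J_k(s)$. The last two facts and (1) give, for continuous $\varphi$,
$$\mathbb E\varphi(e_k(s^*))=\sum_s\mathbb E[p_\infty(s)\varphi(e_k(s))],\qquad\mathbb E\varphi(e_k(s_k))=\sum_s\mathbb E[p_k(s)\varphi(e_k(s))].\tag{8}$$

*The gain.* By (1), (8) and $\mathbb E[p_k(s)e_k(s)]=0$,
$$\gamma_k:=\mathbb E[J_m(\theta^*,s_k)-J_m(\theta_k,s_k)]=-\mathbb Ee_k(s^*)=\sum_s\mathbb E\big[(p_k(s)-p_\infty(s))e_k(s)\big].$$
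Let $\lambda_k=\|J_m(\theta^*,s_k)-J_m(\theta_k,s_k)\|_{3/2}$. By (1), $e_k(s^*)$ has the same law as
$$J_m(\theta_k,s_k)-\bar J_k(s_k)=\mathbb E\big[J_m(\theta_k,s_k)-J_m(\theta^*,s_k)\mid\theta_k,\mathcal H_k\big].$$
Thus $\|e_k(s^*)\|_{3/2}\le\lambda_k$, and the triangle inequality gives $\|e_k(s_k)\|_{3/2}\le2\lambda_k$. Hölder's inequality, the bound $|p_k-p_\infty|\le p_k+p_\infty$ and (8) yield
$$|\gamma_k|\le3\lambda_k\big(\mathbb E\|p_k-p_\infty\|_1\big)^{1/3}.$$
Since $f$ is Lipschitz, $\lambda_k\le C\sum_{j\le m}2^{j(r+1)}\|\Delta_{k,j}\|_{3/2}$. So (3) with $u=3/2$ gives $\sum_{k\le T}\lambda_k^{3/2}=O(T^{1/4})$. Therefore
$$\sum_{k\le T}|\gamma_k|\le3\Big(\sum_{k\le T}\lambda_k^{3/2}\Big)^{2/3}\Big(\sum_{k\le T}\mathbb E\|p_k-p_\infty\|_1\Big)^{1/3}=O(T^{1/6})\,o(T^{1/3})=o(\sqrt T).\qquad∎$$

### B.7 Proof of Corollary 2

Let $b$ be the bound of Theorem 1, and let $\Theta_0\subseteq\Theta$ be finite. The finite regret vectors $(R(T;\theta))_{\theta\in\Theta_0}$ of randomized policies form a convex set. For each prior on $\Theta_0$, Algorithm 1 gives such a vector with prior average at most $b$. (After a history of probability zero, let it sample from the prior.) By the minimax theorem, for each $\epsilon>0$ some policy has regret at most $b+\epsilon$ throughout $\Theta_0$.

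Randomized policies are maps from a countable set of histories to distributions on $\mathcal A$, so they form a compact space. Each $R(T;\theta)$ is lower semicontinuous on it, because costs are nonnegative. The closed sets $\{R(T;\theta)\le b+\epsilon\}$ have the finite intersection property, so they have a common point. ∎

## Appendix C. Proof of Theorem 3

### C.1 Embedding a bandit problem in rare cycles

Call the states $(ih,0,\dots,0)$, $i\ge1$, *rungs*. List the other nonzero states by nondecreasing norm, and label them alternately *free* and *costly*. Let $c(x,a)=\|x\|^r$ at costly states and $c=0$ elsewhere.

Fix an integer $n\ge\log_2h$ and a large absolute constant $s_0$. Let $S$ be the power of two in $[s_0(hn)^d,2s_0(hn)^d)$. At least $2n$ non-rung states have norm in $(hn,3hn]$. From them form a *free path* and a *costly path*, each with $n$ states ordered by nonincreasing norm and followed by $0$. The costly path has total cost $W$, with
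$$h^rn^{r+1}\le W\le(3h)^rn^{r+1}.$$
For a large enough $n_0=n_0(d)$, at least $(n_0hn)^d/(4\,d!)-(4hn)^d\ge4S$ free states have norm in $(3hn,n_0hn]$. On these we place a layered graph, specified below, with norms nonincreasing from layer to layer.

From $0$, the chain stays put with probability $1-\rho$, whatever the action. Otherwise it starts a *trial*. It climbs the first $n_0n$ rungs and crosses the graph, ending in success or failure. It then returns to $0$ along the free or the costly path, respectively. Unused states lead to $0$.

The model is skip-free. The graph has at most $\log_2S+2$ layers, and all trials have the same length $\ell\in[n,Cn]$. We take $\rho=\ell^{-q}$. Then Assumption 2 holds with $M=1$, and the mean cycle length is $\bar\tau=1+\rho(\ell-1)\le2$.

Let $\phi(\theta)$ be the least failure probability of a trial under $\Pi$. Let $F_i$ indicate that trial $i$ fails, and let $N$ count the trials started by time $T$. For the learners considered, $F_i$ has conditional mean at least $\phi(\theta)$. The cost up to time $T$ is at least $W(\sum_{i\le N}F_i-1)$, and Wald's identity gives $\mathbb EN\ge\rho T/\bar\tau$. It follows that $J(\theta)=\rho W\phi(\theta)/\bar\tau$ and
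$$R(T;\theta)\ge W\,\mathbb E\sum_{i\le N}(F_i-\phi(\theta))-W\ge-W.\tag{9}$$

Put $N_0=\lfloor\rho T/4\rfloor$. Completing $N_0$ trials takes mean time $N_0\bar\tau/\rho\le T/2$, so $\mathbb P(N\ge N_0)\ge1/2$. The coin flips at $0$ determine $N$ and are independent of the parameter and of the randomness within trials. Conditioning on them in (9) gives
$$R(T)\ge W(\mathcal R/2-1),\tag{10}$$
where $\mathcal R$ is the least Bayesian regret, counted in failures, over $N_0$ trials.

### C.2 Proof of part (a)

The graph is a binary tree with $S$ leaves, descended by fair coin flips. Each leaf has an independent, uniformly chosen good action. That action succeeds with probability $\frac12+\epsilon$, and the others with probability $\frac12$. Thus $\Gamma=2$. Assume $N_0\ge S|\mathcal A|$, and set $\bar m=N_0/S$ and $\epsilon=\frac18\sqrt{|\mathcal A|/\bar m}$.

Condition on the sequence of leaves, and consider a leaf visited $m$ times. As in [5], compare with the model that has no good action at this leaf. One use of the good action contributes divergence $-\frac12\log(1-4\epsilon^2)\le\frac52\epsilon^2$. By Pinsker's and Jensen's inequalities, the expected number of its uses is at most
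$$\frac m{|\mathcal A|}+\frac{m\epsilon}2\sqrt{5m/|\mathcal A|}.$$
The regret at this leaf is therefore at least $\frac\epsilon2\big(m-\epsilon\sqrt{5/|\mathcal A|}\,m^{3/2}\big)$. The count $m$ is binomial with mean $\bar m\ge1$, so $\mathbb Em^{3/2}\le\sqrt{\mathbb Em\,\mathbb Em^2}\le\sqrt2\,\bar m^{3/2}$. Summing over leaves gives
$$\mathcal R\ge\epsilon N_0/4=\sqrt{S|\mathcal A|N_0}/32.$$

This is at least $4$ when $s_0$ is large. The condition on $N_0$ holds if $T\ge C|\mathcal A|h^Dn^{D+q}$, and (10) then gives
$$R(T)\ge c_0h^r\sqrt{|\mathcal A|h^DT}\;n^{(q_c-q)/2}.\tag{11}$$
If $q\ge q_c$, take $n=\lceil\log_2h\rceil$. Otherwise take the largest admissible $n$, which has order $(T/(|\mathcal A|h^D))^{1/(D+q)}$. ∎

### C.3 Proof of part (b)

Now the actions steer the descent of the tree. An *arm* $z$ is a leaf together with an action there. Arm $z$ leads to a state $(i,\sigma)\in\{1,\dots,S\}\times\{\pm1\}$ with probability $(1+\epsilon\sigma\eta_{z,i})/(2S)$, where $\eta_z\in[-1,1]^S$ is unknown. At these states action 1 succeeds and all other actions fail.

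Let $\Pi$ consist of the deterministic stationary policies that use action 1 at exactly one of $(i,+1)$ and $(i,-1)$, for each $i$. The best success probability with arm $z$ is then $\frac12+\frac\epsilon2\bar\eta_z$, where $\bar\eta_z=S^{-1}\sum_i|\eta_{z,i}|$.

Assume $N_0\ge S^2|\mathcal A|$. Put $N_1=\lceil4N_0/(S|\mathcal A|)\rceil\le N_0/2$ and $\epsilon=\sqrt{S/N_1}\le1/2$.

*The prior.* Let $m=\log_2S$ and $\xi\sim\mathrm{Bin}(2m,\frac12)$. Let $\nu_0$ and $\nu_1$ be the laws of $(\xi-m)/m$ given that $\xi-m$ is even and odd, respectively. We use the binomial identities
$$\sum_{i=-m}^m(-1)^ii^a\binom{2m}{m+i}=0\quad(0\le a<2m),\qquad\sum_{i=1}^m(-1)^{i-1}i\binom{2m}{m+i}=\binom{2m-2}{m-1}.$$
They show that $\nu_0$ and $\nu_1$ share all moments of order below $2m$, while
$$\kappa:=\mathbb E_{\nu_1}|\eta|-\mathbb E_{\nu_0}|\eta|=\frac{4^{1-m}}m\binom{2m-2}{m-1}\ge\frac1{2m^{3/2}}.$$
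For $b=0,1$, let $\tilde\nu_b$ be $\nu_b^{\otimes S}$ conditioned on $\bar\eta$ lying within $\kappa/4$ of its mean. By Chebyshev's inequality, this conditioning changes the law by at most $16m^32^{-m}$ in total variation.

Choose an arm $z^*$ uniformly. Independently draw $\eta_{z^*}\sim\tilde\nu_1$ and $\eta_z\sim\tilde\nu_0$ for $z\ne z^*$. Each trial with an arm other than $z^*$ then has regret at least $\epsilon\kappa/4$.

*Indistinguishability.* Compare $N_1$ outcomes of one arm under $\nu_0^{\otimes S}$ and $\nu_1^{\otimes S}$. The indices $i$ are uniform and independent of $\eta$. Given them, the blocks of signs belonging to different indices are independent. Relative to uniform signs, a block of size $k$ has density
$$\sum_{I\subseteq\{1,\dots,k\}}\epsilon^{|I|}\,\mathbb E_{\nu_b}[\eta^{|I|}]\prod_{t\in I}\sigma_t.$$
By Parseval's identity, the two block laws are within total variation distance $\big(\sum_{a\ge2m}\binom ka\epsilon^{2a}\big)^{1/2}$. Here $k\sim\mathrm{Bin}(N_1,1/S)$, so $\mathbb E\binom ka\le\epsilon^{-2a}/a!$. Sum over the $S$ blocks and apply Jensen's inequality. The laws of $N_1$ outcomes under $\tilde\nu_0$ and $\tilde\nu_1$ are then within
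$$2^m\sqrt{2/(2m)!}+32m^32^{-m}\le1/4$$
in total variation, when $s_0$ is large.

*Regret.* Consider the event that arm $z$ is used more than $N_1$ times in $N_0$ trials. It depends on that arm only through its first $N_1$ outcomes. If all arms are drawn from $\tilde\nu_0$, its probability averaged over $z$ is at most $N_0/(S|\mathcal A|N_1)\le1/4$. Under our prior, $z^*$ is therefore used at most $N_1\le N_0/2$ times with probability at least $1/2$. Hence
$$\mathcal R\ge\epsilon\kappa N_0/16\ge c_0\sqrt{S^2|\mathcal A|N_0}\,/\log^{3/2}S.$$
This is at least $4$ when $s_0$ is large. Since $S\le T$, (10) gives (11) with $D=2d$ and an extra factor $\log^{-3/2}T$. Choose $n$ as in part (a). ∎

### C.4 Proof of part (c)

All families in part (a) have the same cost function. In any of their models, (9) and $J(\theta)\le\rho W$ give, for every learner and every horizon,
$$R(T;\theta)\ge-W\min(1,\rho T)\ge-W(\rho T)^{(r+1)/q}\ge-(3h)^rT^{(r+1)/q}.$$
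Since $\beta>(r+1)/q$, we can choose increasing admissible horizons $T_i$ with $a_{T_i}\le4^{-i}$ and $T_i^{(r+1)/q}\le4^{-i}T_i^\beta$. Take the union of the corresponding families, and mix their priors with weights $2^{-i}$, $i\ge1$. For a constant $c_1>0$ independent of $i$, every learner has
$$R(T_i)\ge\big(c_12^{-i}-(3h)^r4^{-i}\big)T_i^\beta.$$
This is at least $a_{T_i}T_i^\beta$ for all large $i$. ∎
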